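# When Can Misreporting Be Measured Against Every Strategy? Graphical Criteria for Finite Causal Models with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is paid for a feature can change the feature or change only its report. We ask when a decision-maker can separate the two, whatever the agent does. We assume finite variables, a known acyclic graph with arbitrary hidden confounding, and unmanipulated data generated by strictly positive mechanisms. The agent may replace a given set of mechanisms, including those of the features, and may randomize among replacements. It may also inflate binary features by any rule. Our identification results need the unmanipulated distribution to be generic, but not the agent's strategy.

We prove three results. First, a polynomial-time graphical test divides the features into two groups. Total misreporting in the first group can be estimated within a constant factor, provided the outcomes take enough values. In the second, a small amount of misreporting is indistinguishable from honest behavior. Second, when one feature is misreportable, a stronger test is necessary and sufficient for exact identification. It also characterizes when an unbiased payment rule that ignores the report exists. Third, when many features are misreportable, deciding exact identifiability is NP-hard.

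## 1 Introduction

Organizations that are paid according to reported features have two ways to raise their payments. *Genuine modification* changes the features, and *misreporting* changes only the records. In Medicare Advantage, for example, an insurer can influence its enrollees' health, and it can also submit diagnoses that they do not have. Both actions change the distribution of reported diagnoses.

Zapzalka et al. [17] observed that only genuine modification affects a feature's causal descendants. They used this asymmetry to identify the misreporting rate from one manipulated and one unmanipulated dataset. Their analysis covers a single feature, excludes unmeasured confounding of its effect, and requires the misreported records to be a random sample of the true negatives.

A strategic agent has no reason to respect these conditions. It can choose records using private information, inflate several diagnoses together, and design its genuine modifications to conceal what it has done. We therefore ask which causal structures allow misreporting to be measured against every such strategy.

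Our key observation is that the agent's influence extends beyond the mechanisms it controls. Through hidden confounders, it can imitate changes to other mechanisms. We describe this reach by a graph closure, the *captured set*. A child of the feature outside that set yields an audit. If all children are inside it, the agent can imitate the absence of a downstream response.

Our contributions are as follows, all for the finite models of Section 3.

1. We characterize the features whose misreporting can always be detected, and estimate their total misreporting within a constant factor. With several features, the positive direction needs outcomes with enough values (Theorem 1).
2. For one feature, we give a complete polynomial-time criterion for exact identification, with an explicit estimator and payment rule (Theorem 2).
3. We show that exact identifiability is NP-hard to decide for many features, even when all variables are binary (Theorem 3).
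4. We give error bounds that are uniform over the agent's strategies (Theorem 4).

## 2 Related Work

**Strategic Classification and Auditing.** Strategic classification studies agents who respond to a deployed model [7], and its causal variants distinguish improvement from gaming [11]. Auditing policies deter misreporting by revealing some true records [3]. Chang et al. [2] rank agents by their propensity to game. Closest to our work is [17], whose estimand we adopt. We remove their restriction on who is misreported, allow any graph, and prove converses. Their assumptions are weaker in one respect: they require an invariant conditional *effect*, whereas we require invariant *mechanisms* outside the agent's control.

**Measurement Error and Label Shift.** Recovering a prevalence by inverting a known channel is classical [12, 9, 10]. The proximal ID algorithm [14] combines such inversions with reweighting to give sufficient conditions for identifying causal effects. Our estimator uses the same two operations. Other work bounds parameters under measurement error [6] or identifies mixture proportions from conditional independence [8]. The latter needs nondegenerate class-conditional distributions, which an agent may destroy if it controls the relevant mechanisms.

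**Identification with Hidden Confounders.** We use the factorization of Tian and Pearl [16]. Differences between populations are modeled as in transportability [1] and graph surgery [15]. The captured set adapts the reachable closure of [13], and our lower bounds adapt the parity constructions of Evans [4, 5]. What is new here is the matching of positive and negative results when the features are unobserved in the target population, together with the hardness theorem.

## 3 Preliminaries

**Setup.** Let $G$ be a known graph on a topologically ordered set $V$. Its directed edges are acyclic, and its bidirected edges represent hidden confounding. Each variable takes values in a finite set $\mathcal X_i\supseteq\{0,1\}$.

A *world* specifies independent hidden variables $u$, of any finite cardinalities, and mechanisms $\mu_i(x_i\mid x_{\mathrm{pa}(i)},u_i)$. Here $u_i$ lists the hidden inputs of $i$. Each hidden variable feeds two or more vertices that are pairwise joined by bidirected edges. The unmanipulated distribution is
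$$P^*(x)=\mathbb E_u\prod_{i\in V}\mu_i .$$
The decision-maker does not know the world. We call a world *compatible* if it generates the given $P^*$.

The agent controls a known set $L\subseteq V$ of *levers*. A subset $F\subseteq L$ of binary *features* can also be misreported, and $O=V\setminus F$. We write $X^*$ for the agent's true record, $X$ for its report, and $P_a,\mathbb E_a$ for probabilities and expectations under its strategy. We observe $M$ independent draws from $P^*$ and $N$ independent draws of $X$.

**Running example.** In Medicare, $P^*$ describes government-insured enrollees and $F$ contains the paid diagnoses. The other levers include enrollment and treatment decisions. Hidden variables such as frailty may be known to the insurer.

**Assumptions.**

**Assumption 1 (One-sided misreporting).** $X_O=X_O^*$, and $X_v\ge X_v^*$ for all $v\in F$.

The reporting rule is otherwise unrestricted. It may use the whole record and the hidden variables.

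**Assumption 2 (Genuine modification).** For each record, the agent draws a private seed independent of $u$. Given the seed, it replaces each $\mu_i$, $i\in L$, by any mechanism with the same inputs. The remaining mechanisms and the law of $u$ are unchanged.

**Assumption 3 (Positivity).** The unmodified mechanisms $\mu_i$ are strictly positive.

**Definition 1 (Misreporting rate).** Let $m_v=P_a(X_v\ne X_v^*)$. When $P_a(X_v=1)>0$, let
$$\mathrm{MR}_v=P_a(X_v^*=0\mid X_v=1)=\frac{m_v}{P_a(X_v=1)} .$$
The rate is *identifiable at $P^*$* if any two choices of compatible world and strategy that give the same law of $X$ give the same rate.

A statement holds for *generic* $P^*$ if it holds outside the zero set of a polynomial in $P^*$ that is nonzero for at least one world.

Our criteria use two graphical notions. A *sink* of $S\subseteq V$ is a member with no child in $S$. The set $S$ is *rooted* if every member is a lever or is joined to a lever by a bidirected path inside $S$.

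**Definition 2 (Captured set).** For $K\subseteq V$, let $\mathrm{cap}(K)$ be the largest rooted set whose sinks all lie in $K$. A vertex $c$ is *$K$-free* if $c\notin\mathrm{cap}(K\cup\{c\})$. It is *free* if it is $\emptyset$-free.

Rooted sets with sinks in $K$ are closed under unions, so $\mathrm{cap}(K)$ exists and increases with $K$. It is computed in polynomial time by starting from $W=V$ and repeating two steps:

1. Delete sinks of $W$ outside $K$ until none remain.
2. Delete the *unrooted part* of $W$, meaning its bidirected components that contain no lever.

Neither step removes a member of $\mathrm{cap}(K)$. The final set is rooted and has its sinks in $K$, so it equals $\mathrm{cap}(K)$.

**Assumption 4 (Enough outcome values).** Every free vertex with $k$ parents in $F$ takes at least $2^k$ values.

Assumption 4 holds automatically when there is one feature.

## 4 Estimating Misreporting Rates

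We first construct an audit and describe what the agent can conceal. We then turn to exact identification and sampling error. All proofs are in Appendix A.

### 4.1 An audit that holds against every strategy

Let $\mathrm{an}(v)$ denote the ancestors of $v$, including $v$.

**Lemma 1 (Audit identity).** *Let Assumptions 2–4 hold. Suppose that $K=\mathrm{cap}(K)$ and that $c$ is $K$-free and comes after all of $K$. Let $F_c$ be the set of features with a $K$-free child before $c$, and let $v\in F\setminus F_c$ be a parent of $c$. For generic $P^*$, there are functions $\omega>0$ and $\eta$ of $(x_O,x_{F_c})$, with values rational in $P^*$, such that*
$$\mathbb E_a\big[\omega(X^*)\,(X_v^*-\eta(X^*))\big]=0$$
*in every compatible world and for every strategy. If $K=\mathrm{cap}(\mathrm{an}(v))$ and $\mathrm{an}(v)$ comes first in the order, we can also ensure that $\mathbb E_a[\omega(X^*)X_v^*]=\mathbb E_a[X_v^*]$.*

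The weight $\omega$ removes the agent's indirect influence on $c$. The function $\eta$ then recovers the feature from the response of $c$.

For the converse, fix a world. Given real functions $g_i(x_i,x_{\mathrm{pa}(i)},u_i)$, write $[g](x)=\mathbb E_u\prod_i g_i$. Call $g_i$ *balanced* if $\sum_{x_i}g_i=0$. Call $[g]$ *elementary* if there is a nonempty rooted set $S$ such that $g_i=\mu_i$ outside $S$ and $g_i$ is balanced at every sink of $S$. Let $\mathcal T$ be the linear span of the elementary functions.

**Lemma 2 (Attainable perturbations).** *Let Assumptions 2 and 3 hold and let $\delta\in\mathcal T$. There is a compatible world in which, for every sufficiently small $\varepsilon>0$, some genuine modification gives $X^*$ the law $P^*+\varepsilon\delta$.*

**Approach.** Let $F^\circ$ be the set of features that have a free child. For $v\in F^\circ$, apply Lemma 1 with $K=\emptyset$ and with $c$ the first free child of $v$. Evaluate the resulting identity on the reported records:
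$$\rho_v=\mathbb E_a\big[\omega_v(X)\,(X_v-\eta_v(X))\big].$$

**Theorem 1 (Detection and approximation).** *Let Assumptions 1–3 hold.*

*(a) Under Assumption 4 and for generic $P^*$, there are constants $0<\gamma\le\Gamma$, depending only on $G,L,F,P^*$, such that every strategy satisfies*
$$\gamma\sum_{v\in F^\circ}m_v\ \le\ \sum_{v\in F^\circ}|\rho_v|\ \le\ \Gamma\sum_{v\in F^\circ}m_v .$$

*(b) Under the conditions of (a), restrict the agent to inflating the features independently at random, with unknown probabilities $\beta_v<1$. Then $\mathrm{MR}_v$ is identifiable for every $v\in F^\circ$.*

*(c) Let $v\in F\setminus F^\circ$. For every $P^*$ and every sufficiently small $\varepsilon>0$, there is a compatible world in which two agents produce the same data. One reports truthfully. The other modifies nothing and inflates $v$ at random with probability $\varepsilon$.*

Part (a) holds regardless of what the agent does with the features outside $F^\circ$. Part (c) shows that, for those features, even the assumption of random misreporting does not help.

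Assumption 4 cannot simply be dropped. Suppose two features have opposite effects on one binary outcome. The outcome's law at $(0,0)$ is then a mixture of its laws at $(1,0)$ and $(0,1)$. An agent can relabel records accordingly without being detected.

### 4.2 Exact identification

A residual $\rho_v$ measures a reweighted amount of misreporting. To recover the unweighted amount, the child must remain free when the rooted ancestors of the feature are retained.

**Theorem 2 (Identifiability).** *Let Assumptions 1–3 hold, let $F=\{v\}$, and put $D=\mathrm{cap}(\mathrm{an}(v))$. For generic $P^*$, the following are equivalent.*

1. *The feature $v$ has a $D$-free child.*
2. *There is a score $h(x_O)$, determined by $P^*$, with $\mathbb E_a[h(X_O)]=\mathbb E_a[X_v^*]$ in every compatible world and for every strategy.*
3. *$\mathrm{MR}_v$ is identifiable.*

*When they hold, one can take $h=\omega\eta$ from Lemma 1, and*
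$$\mathrm{MR}_v=1-\frac{\mathbb E_a[h(X_O)]}{\mathbb E_a[X_v]} .$$

The theorem also answers a question about payments. If the decision-maker pays $h(X_O)$ in place of $X_v$, misreporting earns nothing. Every genuine modification earns, in expectation, what it would earn if the feature were verified. If condition 1 fails, no function of the reported data has this property in all compatible worlds.

One might hope for a similar test with many features. Without hidden confounders this is easy under Assumption 4: one inverts $P^*(x_c\mid x_{\mathrm{pa}(c)})$ at a free child. With hidden confounders, there is no polynomial-time test unless P = NP.

**Theorem 3 (Hardness).** *Under Assumptions 1–3, it is NP-hard to decide from $(G,L,F,v)$ whether $\mathrm{MR}_v$ is identifiable for generic $P^*$. This holds even when all variables are binary, every vertex has at most one parent in $F$, and every feature has a free child.*

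The hard instances satisfy Assumption 4, so Theorem 1 still estimates their total misreporting within a constant factor.

### 4.3 Analyzing the error of our estimators

We estimate $\omega$ and $\eta$ by substituting the empirical unmanipulated distribution into their formulas. We then average over the reported records.

**Theorem 4 (Sampling error).** *In the setting of Theorem 1(a), there is a constant $C$, depending only on $G,L,F,P^*$, with the following property. For every strategy, every $\alpha\in(0,1)$ and every $M\ge C\log(2/\alpha)$, with probability at least $1-\alpha$,*
$$\max_{v\in F^\circ}|\hat\rho_v-\rho_v|\le C\sqrt{\log(2/\alpha)}\,\big(N^{-1/2}+M^{-1/2}\big).$$
*When the conditions of Theorem 2 hold, the same bound applies to the estimate of $m_v=\mathbb E_a[X_v-h(X_O)]$.*

## 5 Examples

For one feature, Theorems 1 and 2 place every graph and lever set in exactly one of three classes. All three occur.

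| | Graph | Levers | Class |
|---|---|---|---|
| (a) | $C\to v\to Y,\ C\to Y$ | $C,v$ | Exactly identifiable |
| (b) | Graph (a) with $v\leftrightarrow Y$ | $C,v$ | Misreporting can be hidden |
| (c) | Graph (a) with $C\leftrightarrow Y$ | $C,v$ | Misreporting can be hidden |
| (d) | $v\to B\to Y,\ v\leftrightarrow Y$ | $v,Y$ | Exactly identifiable |
| (e) | $Z\to B\to Y\leftarrow v,\ Z\leftrightarrow Y$ | $Z,v$ | Exactly identifiable |
| (f) | $W\to Z\to v\to Y,\ v\leftrightarrow W\leftrightarrow Y$ | $v$ | Within a constant factor, but not exactly |

Graph (a) is the main graph of [17]. There the score is a stratified version of the classical prevalence correction [12], and random misreporting is not needed. In graph (c), adjusting for $C$ removes all confounding of the feature's effect. The audit still fails, because the agent can change the hidden composition of each stratum.

In graph (e), the agent can change the law of $Y$ given any set of observed variables. Reweighting restores identification. For binary $Y$, put $\theta_x(b)=\sum_zP^*(z)P^*(Y=1\mid z,b,X_v=x)$. A valid score is
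$$h=\frac{Y-\theta_0(B)}{|\mathcal X_B|\,P^*(B\mid Z)\,(\theta_1(B)-\theta_0(B))}.$$

In graph (f), $Y$ is free but is not $D$-free, where $D=\{W,v\}$. All misreporting is detectable and random misreporting is identifiable, but a targeting agent can obscure the exact amount.

## 6 Conclusion

For finite causal models with generic unmanipulated data, we determined when causal descendants expose misreporting by an agent who knows how it will be audited. The deciding property is whether a child of the feature escapes the captured set. This gives a complete criterion for detection when outcomes take enough values, and for exact identification of one feature. Exact identifiability with many features is NP-hard to decide.

**Limitations and Broader Impacts.** The graph and the levers must be known. Restrictions beyond the graph, such as the effect invariance of [17], can identify rates in cases we classify as unidentifiable. Our negative results use the agent's ability to randomize, and they do not determine the largest amount it can hide. The constants deteriorate with weak effects and small probabilities, and scores may be large or negative. We report no experiments. A nonzero residual may also reflect an omitted lever, so it should prompt an investigation before any penalty.

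## A Main Proofs

For $S\subseteq V$, let $Q^*[S]=\mathbb E_u\prod_{i\in S}\mu_i$. This is a function of $x_{S\cup\mathrm{pa}(S)}$. For a fixed seed, define $Q_a[S]$ in the same way from the agent's mechanisms. Then $Q_a[S]=Q^*[S]$ whenever $S$ contains no lever. We use three facts from [16], which follow directly from the product form.

- **(Q1)** If $i$ is a sink of $S$, then $\sum_{x_i}Q[S]=Q[S\setminus i]$.
- **(Q2)** If $U\subseteq W$ and no bidirected edge joins $U$ to $W\setminus U$, then $Q[W]=Q[U]\,Q[W\setminus U]$.
- **(Q3)** In the situation of (Q2), $Q^*[U]=\prod_{i\in U}Q^*[W_{\le i}]/Q^*[W_{<i}]$, where subscripts refer to the order.

In particular, $Q^*[W]$ and $Q^*[U]$ are positive rational functions of $P^*$ at every stage of the deletion procedure.

A rational function of $P^*$ is generically nonzero as soon as it is nonzero in one world. Finitely many such conditions can be imposed together. Indeed, after padding the hidden state spaces, finitely many worlds lie in one convex parameter set, and a product of nonzero polynomials on that set is nonzero.

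Throughout, $\chi_i=\mathbf 1\{x_i=1\}-\mathbf 1\{x_i=0\}$.

### A.1 Proof for Lemma 1

The claimed identities are linear in the agent's law, so we may fix the seed.

**Step 1: Reweighting.** Run the deletion procedure for $K\cup\{c\}$. Stop when $c$ first lies in the unrooted part, before that part is deleted. Let $W$ be the current set, $U$ its unrooted part, and $U_1,\dots,U_t$ the unrooted parts deleted earlier. Put
$$J=W\cup U_1\cup\dots\cup U_t,\qquad \omega_0=\prod_{l=1}^tQ^*[U_l]^{-1}.$$
Every member of $J$ is an ancestor of $K\cup\{c\}$, so $c$ is last in $J$. Also $K\subseteq W$ and $\mathrm{pa}(W)\subseteq J$. For any function $\varphi$ of $x_J$,
$$\mathbb E_a[\omega_0\varphi]=\sum_{x_J}Q_a[W]\,\varphi. \tag{1}$$
To see this, start from $\sum_xQ_a[V]\omega_0\varphi$ and follow the deletions. A deleted sink appears neither in $\varphi$ nor in any later $Q^*[U_l]$, so (Q1) sums it out. When $U_l$ is deleted, (Q2) cancels its factor in $\omega_0$.

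**Step 2: Finding the features that appear.** Throughout the procedure, $i\in W$ implies $\mathrm{cap}(K\cup\{i\})\subseteq W$. A deleted sink other than $i$ cannot lie in this captured set, since it would be a sink outside $K\cup\{i\}$. An unrooted vertex cannot lie in it either.

It follows that every vertex of $U,U_1,\dots,U_t$ is $K$-free. These sets contain no features, because features are levers. Hence $\omega_0$ involves only features in $F_c$. Define
$$\kappa=Q^*[U]/Q^*[U\setminus c],\qquad H=(F\cap\mathrm{pa}(c))\setminus F_c .$$
The kernel $\kappa$ involves only features in $F_c\cup H$, and $v\in H$.

**Step 3: Inverting the child.** By (Q1) and (Q2), $\sum_{x_c}\kappa=1$ and $Q_a[W]=Q_a[W\setminus c]\,\kappa$. Fix all arguments of $\kappa$ except $x_H$ and $x_c$. The resulting matrix generically has rank $2^{|H|}$. To verify this, let $\mu_c$ be a positive matrix of that rank depending only on $x_H$, which Assumption 4 permits. Make all other mechanisms uniform. In this world $\kappa=\mu_c$.

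Let $\eta$ be the minimum-norm solution of
$$\sum_{x_c}\eta\,\kappa=x_v\quad\text{for all }x_H,$$
where $\eta$ may depend on $x_c$ and the fixed arguments. By (1), $\mathbb E_a[\omega_0\varphi(X_v^*-\eta)]=0$ for every function $\varphi$ of $x_{J\setminus c}$. Taking $\omega=\omega_0$ proves the first claim.

**Step 4: Removing the weight.** Let $A=\mathrm{an}(v)$ and $K=\mathrm{cap}(A)$. Every set with sinks in $A$ lies in $A$, so $A\setminus K$ is the unrooted part of $A$. With $W_0=W\cap A$, (Q2) gives
$$Q_a[A]=Q_a[K]\,Q^*[A\setminus K],\qquad Q_a[W_0]=Q_a[K]\,Q^*[W_0\setminus K].$$
Let $n_0$ be the number of values of $x_{J\setminus(W\cup A)}$, and put
$$\varphi=\frac{\sum_{x_{A\setminus J}}Q^*[A\setminus K]}{n_0\,Q^*[W_0\setminus K]} .$$
This is a positive function of $x_{J\cap A}$, rational in $P^*$. The vertices of $A\setminus K$ are $K$-free and precede $c$, so $\varphi$ involves only features in $F_c$.

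Apply (1) to $\varphi x_v$ and sum out $W\setminus A$ in reverse order. Since $Q_a[K]$ depends only on $x_{J\cap A}$,
$$\mathbb E_a[\omega_0\varphi X_v^*]=\sum_{x_A}x_v\,Q_a[K]\,Q^*[A\setminus K]=\mathbb E_a[X_v^*].$$
Take $\omega=\omega_0\varphi$. ∎

### A.2 Proof for Lemma 2

**Step 1: Balancing every factor.** Consider an elementary $[g]$ with rooted set $S$. For a non-sink $i\in S$, choose a child in $S$ and a nowhere-zero function $\psi_i(x_i)$ that sums to zero. Write
$$g_i=\sum_{b\in\mathcal X_i}\big(g_i(b,\cdot)\,\psi_i(x_i)\big)\,\frac{\mathbf 1\{x_i=b\}}{\psi_i(x_i)} .$$
In each term, keep the first factor at $i$ and move the second into the child's function. The function at $i$ is now balanced, and a balanced child stays balanced.

Doing this at every non-sink gives $\delta=\sum_{l=1}^n[g^l]$. Here $g^l_i$ is balanced for every $i$ in a nonempty rooted set $S_l$, and equals $\mu_i$ elsewhere.

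**Step 2: Constructing a compatible world.** For each $l$, choose a bidirected spanning forest of $S_l$ with exactly one lever in each tree. Place a new independent uniform sign on each of its edges. Let $\sigma_{i,l}$ be the product of the signs at $i$. Keep the levers' mechanisms, and for $i\notin L$ set
$$\tilde\mu_i=\mu_i+\lambda\sum_{l:\,i\in S_l}\sigma_{i,l}\,g_i^l .$$
For small $\lambda>0$ these are positive mechanisms.

Expand their product and average over the signs. A term survives only if, for every $l$, the vertices contributing an $l$-term form a union of whole trees. Each tree contains a lever, and levers contribute no such term. The new world therefore generates $P^*$.

**Step 3: Constructing the modification.** The agent draws $l$ uniformly. It then draws signs $(\tau_i)_{i\in S_l\cap L}$ uniformly subject to their product being $1$. At each $i\in S_l\cap L$ it uses
$$\mu_i+\lambda_l\,\tau_i\,\sigma_{i,l}\,g_i^l .$$
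Averaging over $\tau$ retains only terms in which none or all of these levers contribute. By the argument of Step 2, the law given $l$ is
$$P^*+\lambda^{|S_l\setminus L|}\lambda_l^{|S_l\cap L|}\,[g^l].$$
For small $\varepsilon$, we can choose each $\lambda_l$ so that this coefficient is $n\varepsilon$ and the mechanisms are valid. Averaging over $l$ gives $P^*+\varepsilon\delta$. ∎

### A.3 Proof for Theorem 1

Order $F^\circ$ by the position of each feature's first free child. By Lemma 1, $\omega_v$ and $\eta_v$ involve only $x_O$ and earlier features.

**Part (a).** Subtract the identity of Lemma 1 from $\rho_v$. When no earlier feature is misreported, the difference of the integrands is $\omega_v(X^*)(X_v-X_v^*)$. All these functions are bounded, so for a constant $C_0$,
$$\Big|\rho_v-\mathbb E_a\big[\omega_v(X^*)(X_v-X_v^*)\big]\Big|\le C_0\sum_{v'\text{ earlier}}m_{v'} .$$
By Assumption 1, the expectation lies between $m_v\min\omega_v$ and $m_v\max\omega_v$. This gives the upper bound. It also gives
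$$m_v\min\omega_v\le|\rho_v|+C_0\sum_{v'\text{ earlier}}m_{v'},$$
and induction gives the lower bound.

**Part (b).** Suppose the earlier probabilities $\beta_{v'}$ are known. Inverting their $2\times2$ channels gives the joint law of $X_O$, the true earlier features, and $X_v$. This law determines both expectations in
$$\mathbb E_a[\omega_v(X^*)(1-X_v)]=(1-\beta_v)\,\mathbb E_a[\omega_v(X^*)(1-\eta_v(X^*))].$$
The expectation on the right equals $\mathbb E_a[\omega_v(X^*)(1-X_v^*)]$. If it is positive, $\beta_v$ is determined. Otherwise $X_v^*=1$ almost surely, and we may take $\beta_v=0$. In both cases $\mathrm{MR}_v$ is determined.

**Part (c).** For each child $c$ of $v$, let $\mu_c^0$ be $\mu_c$ evaluated at $x_v=0$. The difference $\Delta_c=\mu_c-\mu_c^0$ is balanced. Put $g_v=\chi_v\,\mu_v(0\mid\cdot)$, put $g_c=\mu_c^0$ for the children, and put $g_i=\mu_i$ elsewhere. Then
$$\delta(x):=[g](x)=\chi_v\,P^*(X_v=0,\ x_{V\setminus v}).$$
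Thus $P^*+\varepsilon\delta$ is the law obtained by inflating $v$ at random with probability $\varepsilon$.

Expand $\mu_c^0=\mu_c-\Delta_c$. Each term uses $\Delta_c$ on some set $C'$ of children. Since $v$ is a lever and no child is free, $S=\mathrm{cap}(\{v\}\cup C')$ contains $\{v\}\cup C'$. Its sinks lie in $\{v\}\cup C'$, where the factors are balanced. Hence $\delta\in\mathcal T$. By Lemma 2, a truthful agent can produce $P^*+\varepsilon\delta$ in a compatible world. ∎

### A.4 Proof for Theorem 2

Order $A=\mathrm{an}(v)$ first. Note that $D=\mathrm{cap}(D)$.

If condition 1 holds, apply Lemma 1 with $K=D$ and the first $D$-free child $c$. Then $F_c=\emptyset$, and $h=\omega\eta$ satisfies condition 2. Condition 2 gives $m_v=\mathbb E_a[X_v-h(X_O)]$, which implies condition 3.

Now suppose that no child is $D$-free. We construct $\delta\in\mathcal T$ with
$$\sum_{x_v}\delta=0,\qquad \sum_xx_v\,\delta\ne0. \tag{2}$$

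**Step 1: Defining the perturbation.** For each $i\in A\setminus v$, choose a child $n(i)\in A$. Let $Z$ be the set of sinks of $D$ other than $v$. From each $z\in Z$, follow $n$ until the path first returns to $D$. Let $B\subseteq A\setminus D$ be the set of intermediate vertices visited, and let $E=\{j\in B:n(j)\in D\}$.

For $i\in D$, let $g_i=\prod_{j\in E:\,n(j)=i}\chi_j$, multiplied by $\chi_i$ if $i$ is a sink of $D$. Put $g_c=\mu_c^0$ for the children of $v$, and $g_i=\mu_i$ elsewhere. Let $\delta=[g]$.

**Step 2: Showing that $\delta\in\mathcal T$.** Expand $\mu_c^0=\mu_c-\Delta_c$ as before. For a set $C'$ of children, $S=\mathrm{cap}(D\cup C')$ contains $D\cup C'$, because no child is $D$-free. Every sink of $S$ is a sink of $D$ or lies in $C'$. Each term is therefore elementary.

**Step 3: Verifying (2).** Only $g_v$ depends on $x_v$, and it is balanced. This gives the first condition. Summing out $V\setminus A$ gives
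$$\sum_xx_v\delta=\sum_{x_A}x_v\chi_v\prod_{j\in Z\cup E}\chi_j\;Q^*[A\setminus D],$$
which is rational in $P^*$. Consider the world in which
$$\mu_i=\frac1{|\mathcal X_i|}\Big(1+\tfrac12\chi_i\prod_{j\in B\cup Z:\,n(j)=i}\chi_j\Big)\qquad(i\in B),$$
and all other mechanisms are uniform. In the expansion of the sum, each $\chi_j$ with $j\in B\cup Z$ occurs at most twice in any term. Terms in which one of them occurs exactly once vanish, and the others are nonnegative. The term that uses the second summand at every $i\in B$ contains each exactly twice, so it is positive. The second condition in (2) therefore holds generically.

**Step 4: Matching the reports.** By Lemma 2, both $P^*$ and $P^*+\varepsilon\delta$ are attainable true laws. They agree on $X_O$ and differ in $\mathbb E_a[X_v^*]$.

Let $q$ be the result of inflating $v$ at random under $P^*$, with any probability in $(0,1)$. For small $\varepsilon$ we have $q(0,x_O)\le(P^*+\varepsilon\delta)(0,x_O)$. The second agent can thus also report $q$, by retaining each true zero with the ratio of these probabilities. The two agents have different misreporting rates, so condition 3 fails. ∎

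### A.5 Proof for Theorem 3

We reduce from 3-SAT. Let the clauses be $j=1,\dots,r$, and let $j(\ell)$ be the clause of a literal occurrence $\ell$. Two occurrences *conflict* if they are complementary. The formula is satisfiable exactly when some conflict-free set of occurrences meets every clause.

**Step 1: Constructing the graph.** All variables are binary. The features are $v$ and $w_1,\dots,w_r$. The other levers are $z_1,\dots,z_r$ and one vertex $t_{\ell k}$ for each ordered conflicting pair $(\ell,k)$. The remaining vertices are $c$, $b_j$, $y_\ell$ and $s_{\ell k}$. The edges are
$$v\to c,\qquad w_j\to b_j\leftarrow z_j,\qquad b_j\to c,\qquad z_j\leftrightarrow c,\qquad w_{j(\ell)}\to y_\ell,$$
$$t_{\ell k}\to y_k,\qquad s_{\ell k}\to y_\ell,\qquad y_\ell\leftrightarrow t_{\ell k}\leftrightarrow s_{\ell k}\leftrightarrow c .$$
Every vertex has at most one feature as a parent. Each $b_j$ is free because it has no bidirected edge. The vertex $c$ is free because the deletion procedure removes the $b_j$, then the $z_j$, and then $c$. Write $\kappa_j(b_j\mid w_j,z_j)=\mu_{b_j}=Q^*[b_j]$.

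**Step 2: Satisfiable formulas give a score.** Choose conflict-free occurrences $\ell_1,\dots,\ell_r$, one from each clause, and fix a seed. Sum out the unchosen $y_\ell$. Then sum out every $t_{\ell_jk}$, whose only child is now gone. The chosen $y_{\ell_j}$ have no remaining bidirected edges. By (Q2), the remaining law is
$$Q_a[W']\prod_j\kappa_j\,Q^*[y_{\ell_j}],$$
where $W'$ is the set of remaining vertices other than the $b_j$ and $y_{\ell_j}$. Every vertex of $W'$ except $v$ is a sink of $W'$. Summing out $W'\setminus\{v,c\}$ from $Q_a[W']$ therefore leaves $Q_a[v]\,Q^*[c]$.

The same steps express $Q^*[y_{\ell_j}]$ and $Q^*[c]$ as rational functions of $P^*$. As in Lemma 1, each is generically invertible in its feature parent. Hence there are functions $\eta_{j,0}$, $\eta_{j,1}$ and $\eta_c$, each depending on the child and its other parents, such that
$$\sum_{y_{\ell_j}}\eta_{j,e}\,Q^*[y_{\ell_j}]=\mathbf 1\{w_j=e\},\qquad \sum_{x_c}\eta_c\,Q^*[c]=x_v .$$
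Define
$$h=\eta_c\prod_j\ \sum_{e\in\{0,1\}}\frac{\eta_{j,e}}{2\,\kappa_j(b_j\mid e,z_j)} .$$
In $\mathbb E_a[h]$, summing over $y_{\ell_j}$ replaces the $j$th factor by $1/(2\kappa_j)$. Next sum over $W'\setminus\{v,c\}$, over $x_c$, and over the $b_j$. The result is $\mathbb E_a[X_v^*]$. Since $h$ involves no feature, $\mathrm{MR}_v$ is identifiable.

**Step 3: Unsatisfiable formulas give an invisible perturbation.** Generically, for each $j$ and $b$, the $2\times2$ matrix $\big(1/\kappa_j(b\mid w,z)\big)_{w,z}$ is invertible. Choose $\gamma_j(z,b)$ with $\sum_z\gamma_j(z,b)/\kappa_j(b\mid w,z)=\chi(w)$, and put
$$a_j=\chi(w_j)\,\gamma_j(z_j,b_j)/\kappa_j .$$
Then $\sum_{z_j}a_j=1$, so $a_j-\frac12$ sums to zero over $z_j$.

For $i=c$ and $i=y_\ell$, write $\mu_i=\mu_i^0+\Delta_i$, where $\mu_i^0$ sets the feature parent to zero. Define
$$\Pi=\prod_\ell\mu_{y_\ell},\qquad \Psi=\sum_{I\text{ conflict-free}}\ \prod_{\ell\in I}\Delta_{y_\ell}\prod_{\ell\notin I}\mu^0_{y_\ell},$$
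$$\delta=\mathbb E_u\Big[\chi_v\prod_j\kappa_j\prod_{(\ell,k)}\mu_{t_{\ell k}}\mu_{s_{\ell k}}\ \Big(2^{-r}\mu_c^0\,\Pi+\Delta_c\,\Psi\prod_ja_j\Big)\Big].$$

We claim that $\sum_{x_F}\delta=0$. The first summand vanishes when summed over $x_v$. In the second, every conflict-free $I$ misses some clause $j$. The corresponding term depends on $w_j$ only through $\kappa_ja_j=\chi(w_j)\gamma_j$, so it vanishes when summed over $w_j$.

On the other hand, $\sum_xx_v\delta=2^r$. The second summand vanishes when summed over $x_c$, and the first contributes $4^r2^{-r}$.

**Step 4: Showing that $\delta\in\mathcal T$.** The last parenthesis in $\delta$ equals
$$2^{-r}\mu_c\Pi\ +\ \Delta_c\Pi\Big(\prod_ja_j-2^{-r}\Big)\ +\ \Delta_c(\Psi-\Pi)\prod_ja_j .$$
We expand functions of $(w_j,z_j,b_j)$ into products of one-variable functions, and assign the $b_j$-factors to $c$. Any function at a lever $w_j$ or $z_j$ is a multiple of its mechanism plus a balanced function. Such a lever can be left outside the rooted set in the first case and added to it in the second. It therefore suffices to find a suitable rooted set containing the other changed vertices.

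- For the first piece, use $S=\{v\}$.
- In the second piece, write $a_j=\frac12+(a_j-\frac12)$ and expand. Every remaining term has a balanced factor at some $z_j$. Use $S=\{v,z_j,c\}$, whose sinks are $z_j$ and $c$.
- For the third piece, inclusion–exclusion over the conflicting pairs shows that $\Psi-\Pi$ is a linear combination of products $\prod_{\ell\in I}\Delta_{y_\ell}\prod_{\ell\notin I}\mu_{y_\ell}$, where $I$ is a nonempty union of conflicting pairs. Use
$$S=\{v,c\}\cup\{y_\ell:\ell\in I\}\cup\{t_{\ell k},s_{\ell k}:\ell,k\in I\text{ conflict}\}.$$
 This set is rooted. Its sinks are $c$ and the $y_\ell$, whose factors are balanced.

By Lemma 2, both $P^*$ and $P^*+\varepsilon\delta$ are attainable. They agree on $X_O$ and differ in $\mathbb E_a[X_v^*]$. If both agents report every feature as $1$, their data coincide and their misreporting rates differ. Thus $\mathrm{MR}_v$ is generically identifiable exactly when the formula is satisfiable. The graph has $O(r^2)$ vertices. ∎

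### A.6 Proof for Theorem 4

When evaluating a formula for $\omega$ or $\eta$ at an empirical distribution, set to zero the coordinates on which the population function does not depend. The finitely many resulting values are rational functions with nonzero denominators at $P^*$. They are therefore bounded and Lipschitz on a neighborhood of $P^*$ that does not depend on the agent.

Apply Hoeffding's inequality to each cell of both empirical distributions. With probability at least $1-\alpha$, their total variation errors are at most $C_1\sqrt{\log(2/\alpha)/M}$ and $C_1\sqrt{\log(2/\alpha)/N}$, where $C_1$ depends only on the number of cells. For large enough $C$, the condition on $M$ places the first empirical distribution in the neighborhood. The Lipschitz bound then controls the error from estimating the functions, and boundedness controls the error from averaging them. ∎
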